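# Optimal Run Orders for Nonparametric Regression With Autocorrelated Errors

Claude

*Autonomous unpublished manuscript*

---

We study the order in which design points should be observed when the errors are autocorrelated in time and the regression function belongs to a periodic Sobolev ball. For Gaussian linear process errors with a positive spectrum, we find the exact asymptotic minimax risk over all designs, including sequential ones. It is attained by reordering a regular grid. The optimal variance constant lies between the minimum of the spectrum and $2\pi^2/9$ times that minimum, and the factor is sharp for the uniform kernel. We determine when random order is optimal and, for smooth kernels, when sorted order is optimal. We also solve the ARMA(1, 1) case for nonnegative kernels, and find the optimal rate for centered functions when a known Gaussian spectrum has zeros of finite order.

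KEY WORDS: Experimental design; Kernel regression; Linear process; Pinsker bound; Prewhitening.

---

## 1. INTRODUCTION

Suppose that responses are recorded one after another according to

$$Y_t=m(X_t)+u_t,\qquad t=1,\dots,T, \tag{1}$$

where $m$ is a smooth function of $d$ variables and $u_t$ is stationary with mean 0 and autocovariances $\gamma_k$. We call $f(\omega)=\sum_k\gamma_ke^{ik\omega}$ the spectrum. With uniformly spread covariates, a smoother with kernel $K$ and bandwidth $h$ has variance close to $v\|K\|^2/(Th^d)$, for some constant $v$.

Xiao, Linton, Carroll, and Mammen (2003), hereafter XLCM, emphasized that $v$ depends on the sampling scheme. If $X_t=t/T$, then $v=f(0)$ (see also Hart 1991). If $X_t$ is mixing with bounded joint densities, then the usual estimator has $v$ equal to the arithmetic mean of $f$, and their prewhitened estimator has the geometric mean. Their combination of lagged smoothers approaches the harmonic mean, which they suggested as the limit of such methods.

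A sorted sample and a shuffled sample can contain exactly the same covariate values. They are just two of $T!$ orders, and in a calibration or dose–response experiment the order can be chosen. Which order is best, and what is the smallest attainable $v$?

We answer this question for periodic $m$, integrated squared error, and a positive spectrum. The best constant, $v_K$, solves an optimization problem over periodic sequences. One procedure attains it without knowledge of $f$, and under normality no design or estimator does better. The constant satisfies

$$\min f\le v_K\le\frac{2\pi^2}{9}\min f .$$

Thus the arithmetic, geometric, and harmonic means are followed, up to a factor of 2.2, by the minimum. The gain over both classical schemes can be arbitrarily large. For local polynomials of order 2 or more, random order is optimal only when the errors are uncorrelated.

There are two related literatures. The first treats (1) with the order given. Su and Ullah (2006) and Linton and Mammen (2008) developed further transformation estimators, Yang (2001) found minimax rates under random design, and Feng and Beran (2013) found them under sorted design with fractional errors. Müller (1984) chose design points under independent errors. Dette, Konstantinou, and Schorning (2018) did so for errors indexed by the covariate, where order plays no role.

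The second literature orders finitely many treatments under serial correlation. It includes Williams (1952), Kiefer and Wynn (1984), Cheng and Steinberg (1991), and Sun, Kong, Zhu, and Shi (2024). The value of alternation, and more generally of placing a signal where the noise spectrum is low, is classical there. In our problem a growing number of contrasts must share one ordering. Moreover, two design points can be close without being equal, and the optimum sometimes needs such points. We know of no earlier minimax bound over run orders for a smooth function. Our lower bounds use the Gaussian prior method of Pinsker (1980), and the sharpness of $2\pi^2/9$ uses the propeller argument of Khot and Naor (2009).

Section 2 describes the design and the estimator, and Section 3 gives the efficiency bound. Section 4 studies the optimal order, Section 5 tabulates the gains, and Section 6 concludes. The proofs are in the Appendix.

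## 2. DESIGN AND ESTIMATION METHOD

### 2.1 Motivation and an Infeasible Procedure

Covariates take values in the torus $(\mathbb R/\mathbb Z)^d$. Write $m=\sum_{j\in\mathbb Z^d}\theta_je_j$, where $e_j(x)=e^{2\pi ij'x}$. Let $\kappa(\xi)=\int K(y)e^{i\xi'y}dy$ and $\xi_j=2\pi hj$, and define

$$m_h=\sum_j\kappa(\xi_j)\theta_je_j .$$

This is $m$ smoothed by $K$. If $K$ is the equivalent kernel of a local polynomial fit, then $m_h-m$ carries the usual leading bias of that fit. Estimating $m_h$ accurately therefore means minimizing variance at a given bias. Put $f_-=\min f$ and $f_+=\max f$, and expand

$$1/f(\omega)=\sum_kb_ke^{ik\omega}.$$

The harmonic mean of $f$ is $1/b_0$. In the notation of XLCM, it equals $\sigma_\varepsilon^2/\sum_{j\ge0}a_j^2$.

Our designs interleave several sorted sweeps. List the grid of mesh $1/n$ as $g_0,\dots,g_{n^d-1}$, with consecutive points at distance $1/n$. The finer grid of mesh $1/(ln)$ consists of $L=l^d$ cosets of this grid. Choose a point $\zeta_a$ in the $a$th coset, and set

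$$X_{iL+a}=g_i+\zeta_a,\qquad 0\le i<n^d,\quad 1\le a\le L. \tag{2}$$

Each of the $T_1=Ln^d$ points of the fine grid is visited exactly once, so the offsets $\zeta_a$ affect only the order. Define the $L$-vectors

$$V_j=\Big(n^{-d}\sum_iY_{iL+a}\,e_{-j}(g_i)\Big)_a,\qquad P_j=\big(e_j(\zeta_a)\big)_a .$$

For $|j|$ small relative to $n$, the vector $V_j$ has mean close to $\theta_jP_j$ and covariance close to $n^{-d}F$. Here $F$ is the circulant matrix with eigenvalues $f(2\pi\nu/L)$, $\nu=1,\dots,L$. Generalized least squares would thus estimate $\theta_j$ with variance about $1/(n^dP_j^*F^{-1}P_j)$.

This suggests the following definition. The *profile* of a sequence $z=(z_t)$ in $\mathbb R^d$ with period $L$ is

$$I_z(\xi)=\frac1L\sum_{t=1}^L\sum_kb_k\cos\{\xi'(z_t-z_{t+k})\}. \tag{3}$$

It equals $p^*F^{-1}p/L$ with $p_t=e^{i\xi'z_t}$, so it lies in $[1/f_+,1/f_-]$. For $\zeta_a=hz_a$, the variance just found is $1/\{T_1I_z(\xi_j)\}$. Let $\mu$ be the probability measure with density proportional to $\kappa^2$, and set

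$$v_K=\inf_z\int\frac{d\mu(\xi)}{I_z(\xi)}, \tag{4}$$

where the infimum is over periodic sequences of all periods. Sorted order corresponds to $z=0$, with profile $1/f(0)$. Random order corresponds to widely scattered offsets, with limiting profile $b_0$.

### 2.2 The Estimator

When $f$ is unknown, we proceed as follows.

1. Take $T_0=\lceil T^{1/2}\rceil$ pilot observations at a single point, and compute their mean-corrected sample autocovariances $\hat\gamma_k$. Let $\hat f(\omega)$ be $\sum_{|k|\le\log T}\hat\gamma_ke^{ik\omega}$, clipped to $[1/\log T,\log T]$.

2. Put $l=\lceil\log T\rceil$, and let $n$ be the largest integer with $T_1\le T-T_0$. Let $\hat B$ be the circulant matrix with eigenvalues $1/\hat f(2\pi\nu/L)$, and let $\mathcal J=\{j:|j|_\infty<n/2\}$. Choose the offsets to minimize
$$\sum_{j\in\mathcal J}\kappa(\xi_j)^2\big/P_j^*\hat BP_j,$$
and run the design (2), restarting the clock at $t=1$.

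3. Compute
$$\tilde m=\sum_{j\in\mathcal J}\kappa(\xi_j)\,\frac{P_j^*\hat BV_j}{P_j^*\hat BP_j}\,e_j .$$

Since $T_1/T\to1$, all but $o(T)$ of the runs form a permutation of a regular grid.

## 3. MAIN RESULT

A *design* is any rule that selects $X_t$ using the earlier observations and a randomization independent of the errors. This includes every covariate process independent of the errors. We make the following assumptions.

1. The errors are $u_t=\sum_{k\ge0}c_k\varepsilon_{t-k}$, where the $\varepsilon_t$ are iid with mean 0 and finite fourth moment. Also, $\sum k^{1/2}|c_k|<\infty$ and $f_->0$.

2. The function $m$ belongs to $\Theta=\{m:\sum_j|2\pi j|^{2s}|\theta_j|^2\le Q\}$, where $s>d/2$ and $Q>0$.

3. The kernel $K$ is real, even, and square integrable. Its transform $\kappa$ is continuous with $\kappa(0)=1$, and either $K$ or $\kappa$ has compact support.

4. The bandwidth satisfies $h\asymp T^{-\beta}$ with $0<\beta<1/d$.

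Assumption 1 covers every stationary invertible ARMA process, and by Wiener's lemma it implies $\sum|b_k|<\infty$. Assumption 3 covers the equivalent kernels of local polynomials with bounded, symmetric, compactly supported weights. It also covers Pinsker's kernel $K_s$, whose transform is $(1-|\xi|^s)_+$.

*Theorem 1.* Under assumptions 1–4, uniformly over $\Theta$,

$$E\|\tilde m-m_h\|^2\le\{1+o(1)\}\frac{v_K\|K\|^2}{Th^d}$$

and

$$E\|\tilde m-m\|^2\le\{1+o(1)\}\Big\{\|m_h-m\|^2+\frac{v_K\|K\|^2}{Th^d}\Big\}.$$

In the next theorem, the infima run over all designs and all estimators $\hat m$. Both may depend on $f$.

*Theorem 2.* Suppose that assumptions 1 and 2 hold and the errors are Gaussian.

(a) Under assumptions 3 and 4 with $\beta<1/(2s+d)$,

$$\inf\sup_{m\in\Theta}E\|\hat m-m_h\|^2\sim\frac{v_K\|K\|^2}{Th^d}.$$

(b) For estimation of $m$ itself,

$$\inf\sup_{m\in\Theta}E\|\hat m-m\|^2\sim\min_{h>0}\Big\{Qh^{2s}+\frac{v_{K_s}\|K_s\|^2}{Th^d}\Big\}.$$

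The condition on $\beta$ in (a) ensures that membership in $\Theta$ gives no useful information at scale $h$. For instance, $d=s=1$ permits the usual $h\asymp T^{-1/5}$. Part (b) is Pinsker's formula with noise variance $v_{K_s}$. It is attained by $\tilde m$ with kernel $K_s$ and the minimizing bandwidth, which depends on $s$, $Q$, and $v_{K_s}$. In both parts, nothing is gained to first order from replication, uneven spacing, or feedback from the responses.

## 4. EFFICIENT ORDERS

We first locate $v_K$ for a general spectrum.

*Theorem 3.* Under assumptions 1 and 3,

$$f_-\le v_K\le\min\Big\{f(0),\ \frac1{b_0},\ \frac{2\pi^2}{9}f_-\Big\}.$$

For the uniform kernel on $[-1/2,1/2]^d$, the supremum of $v_K/f_-$ over stationary autoregressions equals $2\pi^2/9$.

The order behind the last upper bound is simple. Let a pointer rotate at a frequency where $f$ is smallest, and divide the dial into three equal arcs. Assign a random location to each arc, and observe at the location indicated by the pointer. After a long stretch, draw three new locations.

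We next ask when a classical scheme is already optimal. Define

$$\rho(y)=\int\cos(\xi'y)\,d\mu(\xi)=K*K(y)/\|K\|^2 .$$

*Theorem 4.* Suppose that assumptions 1 and 3 hold.

(a) If $\int|\xi|^2\kappa(\xi)^2d\xi<\infty$, then $v_K=f(0)$ if and only if $f(0)=f_-$.

(b) We have $v_K=1/b_0$ if and only if either the errors are uncorrelated, or both $\rho\ge0$ and $b_k\le0$ for all $k\ne0$.

(c) Suppose that $\rho\ge0$. Suppose also that, for some integer $q\ge1$, $b_k\ge0$ when $q$ divides $k$ and $b_k\le0$ otherwise. Then

$$\frac1{v_K}=\frac1q\sum_{\nu=1}^q\frac1{f(2\pi\nu/q)} .$$

The optimum in (c) is approached by cycling through $q$ random locations, which are redrawn after each long stretch.

Part (b) separates low-order from high-order fits. Local constant and local linear fits have $K\ge0$, and hence $\rho\ge0$. For order 2 or more, $\int|y|^2\rho(y)dy=0$, so $\rho$ takes negative values. Then *any* autocorrelation allows a strict improvement on the XLCM constant. For an AR(1) process with positive coefficient, patterns made only of replicates and distant points have profile at most $b_0$. The improvement there comes from placing successive points a few bandwidths apart.

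The same distinction affects the minimax risk in Theorem 2(b), because $\rho\ge0$ exactly when $\kappa^2$ is a characteristic function. For Pinsker's kernel with $d=1$ and $s\le1$, this holds by Pólya's criterion. It fails for every $s\ge2$: along an axis, $(1-|\xi|^s)_+^2$ would have a zero second moment if $s>2$ and a zero sixth moment if $s=2$.

*Corollary 1.* Let $u_t=\alpha u_{t-1}+\varepsilon_t+\psi\varepsilon_{t-1}$ with $|\alpha|,|\psi|<1$. Suppose that assumptions 1 and 3 hold and $K\ge0$. Then

$$v_K=\begin{cases}
f(0)&\text{if }\alpha+\psi\le0\quad\text{(sorted order)},\\
1/b_0&\text{if }\alpha+\psi\ge0,\ \psi\le0\quad\text{(random order)},\\
2/\{1/f(0)+1/f(\pi)\}&\text{if }\alpha+\psi\ge0,\ \psi\ge0\quad\text{(alternation)}.
\end{cases}$$

When $f_-=0$, the rate itself changes. No design affects the information about the level of $m$, so we restrict attention to $\Theta_0=\{m\in\Theta:\theta_0=0\}$.

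*Theorem 5.* Let $s>d/2$, and let the errors be stationary Gaussian with known spectrum $f$. Suppose that, for some $r>0$, $\omega_0$, and $C$,

- $f(\omega)\le C|\omega-\omega_0|^{2r}$ for $|\omega-\omega_0|\le\pi$;
- for every $\eta>0$, the set $\{\omega\in[-\pi,\pi]:f(\omega)\le\eta\}$ has measure at most $C\eta^{1/(2r)}$.

Then, with the infimum over all designs and estimators,

$$\inf\sup_{m\in\Theta_0}E\|\hat m-m\|^2\asymp T^{-2s(2r+1)/\{2s+(2r+1)d\}}.$$

The conditions hold for an ARMA process whose moving average unit roots have largest multiplicity $r$. The design in the proof uses replication. For $d=1$, the exponent is the one Feng and Beran (2013) found under sorted order for an antipersistent zero at the origin. Theorem 5 shows that it is available wherever the zero lies, and that no design improves on it. For $u_t=\varepsilon_t+\varepsilon_{t-1}$, $d=1$, and $s=2$, the rate is $T^{-12/7}$ in place of the usual $T^{-4/5}$.

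## 5. NUMERICAL RESULTS

Table 1 evaluates Corollary 1 for six of the error processes considered by XLCM. The entries are limiting constants computed from the formulas, not simulation results.

*Table 1. Variance Constants for a Nonnegative Kernel and Unit Innovation Variance*

| $\alpha$ | $\psi$ | Sorted | Random, conventional | Random, prewhitened | Random, efficient | Best order |
|---|---|---|---|---|---|---|
| .5 | 0 | 4.000 | 1.333 | 1 | .800 | .800 |
| .5 | .2 | 5.760 | 1.653 | 1 | .662 | .542 |
| .2 | .5 | 3.516 | 1.510 | 1 | .605 | .331 |
| 0 | .5 | 2.250 | 1.250 | 1 | .750 | .450 |
| 0 | .7 | 2.890 | 1.490 | 1 | .510 | .175 |
| 0 | .9 | 3.610 | 1.810 | 1 | .190 | .020 |

For MA(1) errors with $\psi>0$, the best order divides the efficient random-order constant by $(1+\psi^2)/(1-\psi^2)$. This factor is 9.5 at $\psi=.9$ and is unbounded as $\psi\to1$.

## 6. CONCLUSIONS

When the covariates can be scheduled, the relevant noise level is the minimum of the error spectrum, up to a factor of at most $2\pi^2/9$. Under normality, reordering a grid achieves everything that design can achieve to first order, provided the spectrum is positive.

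The results concern periodic functions and integrated loss, and they are asymptotic. We have a closed form for $v_K$ only in the cases given in Section 4. In other cases, step 2 of the procedure is a combinatorial search for which we give no fast algorithm.

## APPENDIX: PROOFS OF THEOREMS

The letters $C$ and $c$ denote generic positive constants. Put

$$\epsilon_n=\sum_k|b_k|\min(1,|k|/n),$$

which tends to 0. In a profile (3) of period $n$, the terms with $t+k\notin[1,n]$ contribute at most $\epsilon_n$. We call this the *edge bound*.

Let $\mathcal I$ be the closure of the set of profiles in $L^2$ of the standard normal law on $\mathbb R^d$. Its members are even and take values in $[1/f_+,1/f_-]$. By bounded convergence, $v_K=\inf_{I\in\mathcal I}\int I^{-1}d\mu$.

For bounded continuous $G$,

$$h^d\sum_j\kappa(\xi_j)^2G(\xi_j)\to\|K\|^2\int G\,d\mu. \tag{A.1}$$

If $\kappa$ has compact support, this is convergence of Riemann sums. If $K$ has compact support, Riemann sums handle compact sets, and Parseval's identity shows that the total mass is exactly $\|K\|^2$ for small $h$.

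*Lemma A.1.* The set $\mathcal I$ is convex. Further, let $\sim$ be a random equivalence relation on $\mathbb Z$, and let $z_t$ be random vectors. If

$$\varphi_k(\xi)=E\big[1\{t\sim t+k\}\cos\{\xi'(z_t-z_{t+k})\}\big]$$

does not depend on $t$, then $\sum_kb_k\varphi_k\in\mathcal I$.

*Proof of Lemma A.1.* Concatenate many periods of one sequence with many periods of another, and repeat the result periodically. By the edge bound, this approximates any convex combination of the two profiles uniformly. Hence $\mathcal I$ is convex.

For the second claim, take $z_1,\dots,z_n$, add an independent $N(0,R^2\,\mathrm{Id})$ vector to each equivalence class, and repeat periodically. The expected profile belongs to the closed convex set $\mathcal I$. For $\xi\ne0$, the terms within a period that join different classes vanish as $R\to\infty$. By the edge bound, what remains is within $2\epsilon_n$ of $\sum b_k\varphi_k$. Let $n\to\infty$. ∎

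### Proof of Theorem 1

Write $w_j=\hat BP_j/P_j^*\hat BP_j$ and $\chi=\max\hat f/\min\hat f\le\log^2T$. Then

$$w_j^*P_j=1,\qquad |w_j|^2\le\chi/L,\qquad w_j^*\hat B^{-1}w_j=1/P_j^*\hat BP_j .$$

The design and the weights depend only on $\{\varepsilon_t:t\le0\}$. Split $u_t=u_t'+u_t''$, where $u_t''=\sum_{k\ge t}c_k\varepsilon_{t-k}$. By linearity, $\tilde m=m_h+Z+R$, where $Z$ is the estimator applied to $u'$ and $R$ is a remainder. Given $\{\varepsilon_t:t\le0\}$, the term $Z$ has mean 0. It therefore suffices to bound $E\|Z\|^2$ by $\{v_K+o(1)\}\|K\|^2/(Th^d)$ and to show that $E\|R\|^2=o\{1/(Th^d)\}$.

*The remainder.* The signal part of the $a$th entry of $V_j$ is $\sum_{k\in\mathbb Z^d}\theta_{j+nk}e_{j+nk}(\zeta_a)$. It differs from $\theta_je_j(\zeta_a)$ by at most $D_j=\sum_{k\ne0}|\theta_{j+nk}|$. Since $2s>d$, the Cauchy–Schwarz inequality gives

$$\sum_{j\in\mathcal J}D_j^2+\sum_{j\notin\mathcal J}|\theta_j|^2\le Cn^{-2s}. \tag{A.2}$$

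Aliasing and truncation thus contribute at most $C\chi n^{-2s}=o(1/T)$. By Parseval's identity on each sweep, $u''$ contributes at most $C\chi T_1^{-1}\sum_t(u_t'')^2$. The expectation of this is $O(T^{-1}\log^2T)$, because $\sum kc_k^2<\infty$. Both contributions are $o\{1/(Th^d)\}$.

*The variance.* The covariance matrix of $u'$ is dominated by that of $u$. Let $n^{-d}\Omega_j$ be the covariance matrix of $V_j$ computed from $u$. The $(a,a')$ entry of $\Omega_j$ is $\sum_k\gamma_{a-a'+kL}A_{jk}$, where

$$A_{jk}=n^{-d}\sum_ie_{-j}(g_{i+k}-g_i)$$

and the sum is over those $i$ for which both indices are in range. Replacing every $A_{jk}$ by 1 gives $F$. We have

$$|A_{jk}-1|\le\min\{2,\ |k|(1+2\pi|j|)/n\},\qquad |k|\le|a-a'+kL|.$$

Bounding the operator norm by row sums yields

$$\|\Omega_j-F\|\le\Delta_j:=\sum_k|\gamma_k|\min\{2,\ |k|(1+2\pi|j|)/n\}.$$

The $\Delta_j$ are bounded. Because $nh\to\infty$, they tend to 0 uniformly for bounded $\xi_j$. So $h^d\sum\kappa(\xi_j)^2\Delta_j\to0$ by (A.1). Conditionally on $\{\varepsilon_t:t\le0\}$,

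$$T_1h^dE\|Z\|^2\le\sup(f/\hat f)\;h^d\sum_{j\in\mathcal J}\frac{\kappa(\xi_j)^2L}{P_j^*\hat BP_j}+\chi\,o(1). \tag{A.3}$$

The left side is also at most $C\chi$, since the $\|\Omega_j\|$ are bounded.

Fix $\delta>0$, and consider the event that $(1+\delta)^{-1}\le\hat f/f\le1+\delta$ everywhere. The standard variance bound for sample autocovariances of a linear process gives $E|\hat\gamma_k-\gamma_k|=O(T_0^{-1/2})$, uniformly for $|k|\le\log T$. The event therefore fails with probability $O(T^{-1/4}\log T)$, and its complement contributes $o(1)$.

On the event, $\chi$ is bounded. Fix a periodic $z$, and compare the selected offsets with points $\zeta_a$ chosen in their cosets within $\sqrt d/n$ of $hz_a$. For these points, the edge bound and $nh\to\infty$ give $P_j^*F^{-1}P_j/L-I_z(\xi_j)\to0$, uniformly for bounded $\xi_j$. By the minimization in step 2 and (A.1), the right side of (A.3) is at most

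$$(1+\delta)^2\|K\|^2\int I_z^{-1}d\mu+o(1).$$

Now let $\delta\to0$ and minimize over $z$. ∎

### Proof of Theorem 2

The upper bounds follow from Theorem 1, using $\|m_h-m\|^2\le Qh^{2s}$ when $K=K_s$.

For the lower bounds, extend any points $x_1,\dots,x_T$ periodically in $t$, and put

$$H_j=\frac1T\sum_{t=1}^T\sum_kb_k\cos\{2\pi j'(x_t-x_{t+k})\}.$$

These numbers lie in $[1/f_+,1/f_-]$, but they may oscillate arbitrarily fast in $j$. The next lemma shows that such oscillation does not help.

*Lemma A.2.* Let $G(\xi,y)$ be continuous on $\mathbb R^d\times[1/f_+,1/f_-]$, convex in $y$, and zero for large $|\xi|$. As $h\to0$, uniformly in $T$ and in the points,

$$(2\pi h)^d\sum_jG(\xi_j,H_j)\ge\inf_{I\in\mathcal I}\int G\{\xi,I(\xi)\}\,d\xi-o(1).$$

*Proof of Lemma A.2.* Cut the torus into $2^d$ cubes of side $1/2$, with a uniformly random origin. Declare two times equivalent if their points lie in the same cube. Let $hz_t$ be the position of $x_t$ within its cube, and shift time uniformly modulo $T$. Lemma A.1 then gives a member $\bar I$ of $\mathcal I$.

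Two points with difference $y\in[-1/2,1/2)^d$ share a cube with probability $\prod_i(1-2|y_i|)$. Regarded as a function of $y$ on the torus, $\prod_i(1-2|y_i|)e^{i\xi'y/h}$ has Fourier coefficients

$$p_j(\xi)=p\Big(\frac{\xi-\xi_j}h\Big),\qquad p(w)=\prod_{i=1}^d\frac12\Big\{\frac{\sin(w_i/4)}{w_i/4}\Big\}^2 .$$

These are nonnegative, with $\sum_jp_j(\xi)=1$ and $\int p_j(\xi)\,d\xi=(2\pi h)^d$. It follows that $\bar I(\xi)=\sum_jp_j(\xi)H_j$. By Jensen's inequality,

$$\int G(\xi,\bar I)\,d\xi\le(2\pi h)^d\sum_jG(\xi_j,H_j)+\int p(w)\Big[h^d\sum_j\sup_y|G(\xi_j+hw,y)-G(\xi_j,y)|\Big]dw .$$

The bracket is uniformly bounded and tends to 0 for each $w$. Dominated convergence completes the proof. ∎

*Lemma A.3.* Let $\tau=\kappa$ or $\tau\equiv1$, and put $m^\tau=\sum\tau(\xi_j)\theta_je_j$. Let $\lambda\ge0$ be even and continuous, with compact support not containing 0. Suppose that assumption 4 holds and

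$$\limsup\frac{\int|\xi|^{2s}\lambda(\xi)\,d\xi}{(2\pi)^dTh^{2s+d}}<Q. \tag{A.4}$$

Then

$$\liminf\,(2\pi)^dTh^d\inf\sup_\Theta E\|\hat m-m^\tau\|^2\ge\inf_{I\in\mathcal I}\int\frac{\tau^2\lambda}{1+\lambda I}\,d\xi .$$

*Proof of Lemma A.3.* Give the coefficients of $\sqrt2\cos(2\pi j'x)$ and $\sqrt2\sin(2\pi j'x)$ independent $N\{0,\lambda(\xi_j)/T\}$ priors, for one $j$ from each pair $\pm j$. Let $\Lambda$ be the prior covariance matrix of the nondegenerate coefficients, $\Phi$ the realized design matrix, and $\Sigma$ the covariance matrix of the errors.

The design rule contributes no factor involving $m$ to the likelihood. So even for a sequential design, the posterior is Gaussian with precision $\Lambda^{-1}+\Phi'\Sigma^{-1}\Phi$.

We have $\Sigma^{-1}\preceq(b_{t-t'})_{t,t'\le T}$. Indeed, for vectors $x$ and $y$ with Fourier transforms $\hat x$ and $\hat y$,

$$2x'y-x'\Sigma x\le\frac1{2\pi}\int|\hat y|^2/f,$$

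and the maximum of the left side over $x$ is $y'\Sigma^{-1}y$. By the edge bound, the two diagonal entries of $\Phi'\Sigma^{-1}\Phi$ belonging to $\pm j$ thus have average at most $T(H_j+\epsilon_T)$.

Each posterior variance is at least the reciprocal of the corresponding diagonal entry of the precision. By convexity of the reciprocal, the posterior risk is at least

$$\frac1T\sum_j\frac{\tau(\xi_j)^2\lambda(\xi_j)}{1+\lambda(\xi_j)(H_j+\epsilon_T)} .$$

Dropping $\epsilon_T$ costs $o\{1/(Th^d)\}$. Lemma A.2 then gives the asserted bound for the Bayes risk.

It remains to restrict the prior to $\Theta_0$. We may project $\hat m$ onto the compact convex set $\{m^\tau:m\in\Theta_0\}$. By the Cauchy–Schwarz inequality, the part of the Bayes risk coming from outside $\Theta_0$ is then at most $C\Pr(m\notin\Theta_0)^{1/2}$. Under the prior, the Sobolev sum is a combination of independent $\chi_1^2$ variables with weights $O(h^d)$. By (A.4), its mean stays below $Q$ by a fixed margin. Bernstein's inequality gives $\Pr(m\notin\Theta_0)\le\exp(-ch^{-d})$, which is negligible. ∎

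*Part (a).* Here $Th^{2s+d}\to\infty$, so every $\lambda$ satisfies (A.4). Apply Lemma A.3 with $\tau=\kappa$, and let $\lambda\uparrow\infty$ off the origin. The result follows by dominated convergence, because

$$0\le\frac1I-\frac{\lambda}{1+\lambda I}\le\frac{f_+}{1+\lambda/f_+}.$$

*Part (b).* Let $\kappa=(1-|\xi|^s)_+$. The functional $\int\kappa^2/I$ is convex and continuous on the bounded closed convex set $\mathcal I$, so it has a minimizer $I_*$. Differentiating along segments gives

$$\int\kappa^2(I-I_*)/I_*^2\le0\qquad\text{for all }I\in\mathcal I.$$

Set $\lambda_*=\kappa/\{(1-\kappa)I_*\}$. The convex function $y\mapsto\lambda_*/(1+\lambda_*y)$ has value $\kappa/I_*$ and slope $-\kappa^2/I_*^2$ at $y=I_*$. Therefore

$$\inf_{I\in\mathcal I}\int\frac{\lambda_*}{1+\lambda_*I}\ge\int\frac\kappa{I_*},\qquad\int|\xi|^{2s}\lambda_*=\int\frac{\kappa(1-\kappa)}{I_*}=:D .$$

Define $h$ by $(2\pi)^dTh^{2s+d}Q=D$. Approximate $\lambda_*$ almost everywhere by functions $\lambda$ as in Lemma A.3, supported in the unit ball and satisfying $\int|\xi|^{2s}\lambda<D$. The two integrands differ by at most $\min(|\lambda-\lambda_*|,f_+)$, uniformly in $I$. Lemma A.3 with $\tau\equiv1$ now bounds the minimax risk below by $1-o(1)$ times

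$$\frac{\int\kappa/I_*}{(2\pi)^dTh^d}=Qh^{2s}+\frac{\int\kappa^2/I_*}{(2\pi)^dTh^d}=Qh^{2s}+\frac{v_{K_s}\|K_s\|^2}{Th^d}.$$

This is at least the minimum over $h$. ∎

### Proof of Theorem 3

The lower bound holds because $I\le1/f_-$. In Lemma A.1 with $z=0$, a single class gives the constant profile $1/f(0)$, and singleton classes give $b_0$.

Let $f(\omega_0)=f_-$, and let $U$ be uniform on $[0,1]$. Classify $t$ according to the third of $[0,1)$ that contains $U+t\omega_0/(2\pi)$ modulo 1. By Parseval's identity,

$$\Pr(t\sim t+k)=\sum_\nu\pi_\nu e^{i\nu k\omega_0},\qquad\pi_\nu=3\Big|\int_0^{1/3}e^{2\pi i\nu x}dx\Big|^2 .$$

In particular, $\pi_{\pm1}=9/(4\pi^2)$. The resulting constant profile is $\sum_\nu\pi_\nu/f(\nu\omega_0)\ge9/(2\pi^2f_-)$. This proves the upper bound.

For sharpness, take $\omega_0/\pi$ irrational and $\delta>0$, and define

$$\frac1{f(\omega)}=\delta+M^{-2}\sum_\pm\Big|\sum_{t=1}^Me^{it(\omega\pm\omega_0)}\Big|^2 .$$

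By the Fejér–Riesz theorem, $f$ is the spectrum of a stationary autoregression. It satisfies $f_-\le1$ and

$$b_k=\delta1\{k=0\}+2M^{-2}(M-|k|)_+\cos k\omega_0 .$$

For the uniform kernel, $\rho(z_t-z_{t'})$ is the probability that $z_t$ and $z_{t'}$ lie in the same cell of a randomly shifted unit lattice. Averaging over such lattices and over windows of $M$ consecutive times gives $\int I_zd\mu\le\delta+2W_M$. Here

$$W_M=M^{-2}\max\sum_A|S_A|^2,\qquad S_A=\sum_{t\in A}e^{it\omega_0},$$

and the maximum is over partitions of $\{1,\dots,M\}$ into classes $A$. Jensen's inequality yields $v_K/f_-\ge1/(\delta+2W_M)$. It remains to show that $\limsup W_M\le9/(4\pi^2)$, for which we follow Khot and Naor (2009).

Take a maximizing partition with as few classes as possible, and regard the $S_A$ as vectors in the plane. Merging two classes strictly lowers the criterion, so these vectors have negative pairwise inner products. Hence there are at most three classes.

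Moving a point $p=e^{it\omega_0}$ from $A$ to $A'$ changes the criterion by $2\langle p,S_{A'}-S_A\rangle+2$, which cannot be positive. Thus each point belongs to the class that uniquely maximizes $\langle p,S_A\rangle$. The classes are therefore cut out by arcs, of lengths $2\alpha_A$ with $\sum\alpha_A=\pi$.

By equidistribution, $|S_A|/M=\pi^{-1}\sin\alpha_A+o(1)$, uniformly over arcs. Finally, the squared sines of the angles of a triangle sum to at most $9/4$. Let $M\to\infty$ and $\delta\to0$. ∎

### Proof of Theorem 4 and Corollary 1

Suppose that a constant $\bar b$ belongs to $\mathcal I$. Then

$$v_K=1/\bar b\quad\Longleftrightarrow\quad\int I\,d\mu\le\bar b\ \text{ for all }I\in\mathcal I. \tag{A.5}$$

Sufficiency follows from Jensen's inequality. Necessity follows by differentiating $\int\{(1-\delta)\bar b+\delta I\}^{-1}d\mu$ at $\delta=0$. We also use

$$\int I_z\,d\mu=\frac1L\sum_{t=1}^L\sum_kb_k\,\rho(z_t-z_{t+k}). \tag{A.6}$$

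*Part (a).* Sufficiency follows from Theorem 3. Conversely, if $f(0)>f_-$, choose $\omega\in2\pi\mathbb Q$ with $f(\omega)<f(0)$. Let $z_t=(\delta\cos\omega t,0,\dots,0)'$, and let $A>0$ be the average of $\cos^2\omega t$ over a period. The average of $|z_t-z_{t+k}|^2$ is $2\delta^2A(1-\cos k\omega)$. Expanding $\rho$ in (A.6) gives

$$\int I_z\,d\mu=\frac1{f(0)}+\delta^2A\Big\{\frac1{f(\omega)}-\frac1{f(0)}\Big\}\int\xi_1^2\,d\mu+o(\delta^2).$$

This violates (A.5) for small $\delta$.

*Part (b).* Since $\rho(0)=1$, the stated condition is equivalent to $b_k\rho(y)\le0$ for all $k\ge1$ and all $y$. By (A.5) and (A.6), this is sufficient.

Suppose instead that $b_k\rho(y)>0$ for some $k$ and $y$. Divide time into blocks of length $2k$, with a uniformly random phase, and split each block into pairs $\{t,t+k\}$. Put $z=0$ on the first member of each pair and $z=y$ on the second. Lemma A.1 shows that $b_0+b_k\cos(\xi'y)$ belongs to $\mathcal I$. Its integral exceeds $b_0$, which violates (A.5).

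*Part (c).* Residue classes modulo $q$ give the constant profile

$$\sum_kb_{qk}=\frac1q\sum_{\nu=1}^q\frac1{f(2\pi\nu/q)}.$$

Because $0\le\rho\le1$, no value of (A.6) is larger. Apply (A.5).

*The corollary.* The spectrum is a monotone function of $\cos\omega$, and it is smallest at 0 when $\alpha+\psi\le0$. Theorem 3 settles that case. For $k\ge1$,

$$b_k=-\frac{(\alpha+\psi)(1+\alpha\psi)}{\sigma_\varepsilon^2(1-\psi^2)}(-\psi)^{k-1}.$$

The other two cases follow from part (b) and from part (c) with $q=2$. ∎

### Proof of Theorem 5

Take an odd integer $n\asymp T^{(2r+1)/\{2s+(2r+1)d\}}$, and put $L=\lfloor T/n^d\rfloor$. Then $L^{-2r-1}\asymp n^{-2s}$, and this is the asserted rate.

*Upper bound.* Devote $L$ consecutive runs to each point $g$ of the grid of mesh $1/n$. In the $t$th of these runs, observe at $g$ if $\cos t\omega_0>0$ and at the origin otherwise.

Let $\phi\ge0$ be nonzero, infinitely differentiable, and compactly supported in $(0,1)$. Put $w_t=\phi(t/L)\cos t\omega_0$ and $W=\sum_t(w_t)_+$. Then $W\asymp L$, by periodicity or equidistribution of $t\omega_0$.

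The block statistic $W^{-1}\sum w_tY_t$ has mean $m(g)$ plus a constant that does not depend on $g$. By Poisson summation, for every $M$ and for $|\omega|\le\pi$,

$$\Big|\sum_t\phi(t/L)e^{it\omega}\Big|\le C_ML(1+L|\omega|)^{-M}.$$

Together with the bound on $f$ near $\pm\omega_0$, this shows that the statistic has variance $O(L^{-2r-1})$.

Interpolate the block statistics by a trigonometric polynomial with frequencies $|j|_\infty<n/2$, and delete its constant term. By Parseval's identity and (A.2), the risk is $O(L^{-2r-1}+n^{-2s})$.

*Lower bound.* Put independent $N(0,\lambda)$ priors on the $N=n^d-1$ real trigonometric coefficients with $0<|j|_\infty<n/2$. Take $\lambda=cn^{-2s}/N$, with $c$ small enough that the Sobolev sum has mean at most $Q/2$. For every design, $\operatorname{tr}\Phi'\Phi=TN$. So at most $N/4$ eigenvalues of $\Phi'\Phi$ exceed $4T$.

Let $\Pi$ be the $T\times T$ Toeplitz matrix whose symbol is the indicator of $\{f\le\eta\}$. Then

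$$\Sigma\succeq\eta(\mathrm{Id}-\Pi),\qquad\Pi\succeq0,\qquad\operatorname{tr}\Pi\le CT\eta^{1/(2r)}.$$

If $\eta$ is a sufficiently small multiple of $(N/T)^{2r}$, then at most $N/4$ eigenvalues of $\Sigma$ lie below $\eta/2$.

Hence the quadratic form $\Phi'\Sigma^{-1}\Phi$ is at most $8T/\eta$ on the unit vectors of a subspace of dimension at least $N/2$. The posterior covariance therefore has trace at least

$$\frac{N/2}{1/\lambda+8T/\eta}\ge c\min\{n^{-2s},\ (N/T)^{2r+1}\}.$$

The prior mass outside $\Theta_0$ is at most $e^{-cN}$, and it is removed as in Lemma A.3. ∎
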